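# INFLUENCER POPULARITY IN PRODUCTION AND NETWORK FORMATION GAMES WITH CONTENT HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

***Abstract***— *In the production and network formation game of Zhang, Park and van der Schaar, identical users produce imperfectly substitutable contents and pay for links to share them. The largest producers of an asymmetric equilibrium are called influencers. We ask how many more friends an influencer can have than other users. When productions are strategic substitutes, the answer for pure Nash equilibria depends on one index θ, the elasticity of substitution times the supremum of the relative curvature of the benefit function. An advantage of exactly Δ ≥ 0 friends occurs, for some costs and population size, if and only if θ > Δ + 2. In particular, every equilibrium is symmetric when θ ≤ 2. We also prove that influencers, when they exist, make up more than a fraction 1/(2θ) of the users. For each θ > 3, this is the best bound valid for all benefit functions with that index. In two-level hierarchies, the smallest possible fraction is asymptotic to 4 ln θ/θ as θ → ∞.*

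## I. INTRODUCTION

Online social networks are unequal in two ways. A few users have very large audiences [2], and a small minority supplies most of the original content, although this minority need not be the best connected [3]. A theory of influencers should say how these two inequalities are related.

Building on the unilateral link formation of [4], Galeotti and Goyal [5] obtain both inequalities among identical users with perfectly substitutable contents. In their "law of the few", a small core produces for everyone. Zhang, Park and van der Schaar [1] add a desire for diverse contents of the Dixit–Stiglitz form [6]. They describe hierarchies of influencers and subscribers, and they show that the fraction of influencers stays above an unspecified positive constant as the population grows. They do not determine which preferences allow influencers to exist, or how popular an influencer can be.

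Later work varies the model in other directions. Heterogeneous users are studied in [7], where more efficient producers need not have more neighbors. In [8], the law of the few holds or fails according to the redundancy of information. For strategic complements with concave values, [9] obtains hierarchies in which more active users have more neighbors. On a fixed network, conditions on its lowest eigenvalue make the production equilibrium unique [3][10][11]. To our knowledge, no earlier result bounds the differences between equilibrium degrees by the curvature of preferences alone.

We give such a bound for the game of [1] and show that it is exact. It is stated in terms of an index θ, which equals the elasticity of substitution $1/(1-\rho)$ for the logarithmic benefit used in [1]. For pure Nash equilibria with strategic substitutes, we prove the following.

(1) **Popularity.** Whatever the costs and the population size, a larger producer has fewer than $\theta-2$ friends in excess of a smaller one. Asymmetric equilibria require $\theta>2$. Conversely, for every admissible benefit function, every nonnegative integer advantage below $\theta-2$ occurs for suitable costs and population size. Thus the model cannot generate the large differences in audience that are observed online unless θ is comparably large.

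(2) **Fraction of influencers.** In every asymmetric equilibrium this fraction exceeds $1/(2\theta)$, which is the best bound in terms of θ when $\theta>3$. In two-level hierarchies the best bound is $(4+o(1))\ln\theta/\theta$. For the logarithmic benefit, this gives the rate at which the law of the few returns in such hierarchies as $\rho\to1$.

Section II presents the model. Section III analyzes degrees and the existence of influencers, Section IV counts the influencers, and Section V concludes.

## II. SYSTEM MODEL

Each user $i\in N=\{1,\dots,n\}$ chooses a production level $x_i\ge0$ and a set of other users to whom he subscribes. Two users are *friends* if at least one subscribes to the other. Let $N_i$ be the set of friends of $i$. Sharing is bilateral, so the degree $d_i=|N_i|$ is also the size of his audience. His utility is

$$u_i=v\Big(\big[x_i^\rho+\textstyle\sum_{j\in N_i}x_j^\rho\big]^{1/\rho}\Big)-cx_i-\gamma\cdot\#\{\text{subscriptions of }i\},\tag{1}$$

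where $\rho\in(0,1)$ and $c,\gamma>0$. We assume the following throughout.

*Assumption 1*: The function $v$ is twice continuously differentiable on $(0,\infty)$, with $v'>0$ and $v(0)=v(0+)\in[-\infty,\infty)$. Moreover,

$$\vartheta(X)\triangleq\frac{-Xv''(X)}{(1-\rho)v'(X)}>1\ \text{ for all }X>0,\qquad \theta\triangleq\sup_X\vartheta(X)<\infty.\tag{2}$$

The inequality $\vartheta>1$ is equivalent to Assumption 3 of [1], which says that the productions of friends are strategic substitutes. It makes $X^{1-\rho}v'(X)$ decreasing and hence forces $v'(0+)=\infty$. We therefore drop the requirement $v'(0)<\infty$ of [1]. The example used there,

$$v(X)=\tfrac1\rho\ln(1+X^\rho),\tag{3}$$

satisfies Assumption 1 with $\theta=1/(1-\rho)$.

It is convenient to measure production by $y_i=x_i^\rho$. Write $y(U)=\sum_{j\in U}y_j$ for a set $U$ of users, and put

$$S_i=y(N_i),\qquad Y_i=y_i+S_i,\qquad F(Y)=v(Y^{1/\rho}),\qquad C(y)=cy^{1/\rho},\qquad\eta=\theta-1.$$

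Define $V(S)=\max_{y\ge0}\{F(y+S)-C(y)\}$ and

$$\phi(Y)=Y\big(v'(Y^{1/\rho})/c\big)^{\rho/(1-\rho)}.\tag{4}$$

**Lemma 1.** *(1) The elasticity $\mathcal E(Y)\triangleq-Y\phi'(Y)/\phi(Y)$ equals $\vartheta(Y^{1/\rho})-1$ and lies in $(0,\eta]$.*

*(2) The maximizer $b(S)$ in $V(S)$ is the unique positive solution of $y=\phi(y+S)$. It is strictly decreasing in $S$, while $S+b(S)$ is strictly increasing.*

*(3) $V$ is strictly increasing and strictly concave, with $V'(S)=F'(S+b(S))=C'(b(S))$.*

*Proof*: Statement (1) follows by differentiating (4). By (2), $F'$ is positive and strictly decreasing, while $C'$ increases from $0$ to $\infty$. So the maximizer is the unique solution of $F'(y+S)=C'(y)$, which reads $y=\phi(y+S)$. Statement (2) follows because $S=Y-\phi(Y)$ is strictly increasing in $Y$. Statement (3) is the envelope theorem. ■

## III. EQUILIBRIUM ANALYSIS

### *A. Definition and basic properties*

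An *equilibrium* is a pure Nash equilibrium. Our bounds therefore cover the strict equilibria considered in [1]. Our examples are claimed to be strict only where we say so.

An equilibrium is *symmetric* if all users produce the same amount, and *asymmetric* otherwise. In every equilibrium $y_i=b(S_i)=\phi(Y_i)$, so

$$y_i>y_j\iff S_i<S_j\iff Y_i<Y_j.\tag{5}$$

In particular, all degrees are equal in a symmetric equilibrium.

In an asymmetric equilibrium, let $h=\max_i y_i$, $\ell=\min_i y_i$ and $r=\ell/h$. The users with $y_i=h$ are the *high producers*, or *influencers*. They form a set $H$ of size $n_h$ and have common values $S_H$ and $Y_H$. All other users are *low producers*, and those with $y_i=\ell$ are *lowest producers*. A *non-friend* of $i$ is a user outside $N_i\cup\{i\}$.

The next lemma records the two deviations that we need. Both are used in [1, Proposition 3 and Corollary 1], and the first goes back to [5].

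**Lemma 2.** *Suppose that $j$ subscribes to $q$ in an equilibrium.*

*(1) No non-friend of $j$ produces more than $q$.*

*(2) If a user $i$ has a non-friend who produces at least as much as $q$, then $S_j-y_q\le S_i$.*

*Proof*: See Appendix A. ■

Our main tool compares two users after their common friends have been removed.

**Lemma 3.** *Let $y_i>y_j$ in an equilibrium, and put $U=N_j\setminus(N_i\cup\{i\})$ and $W=N_i\setminus(N_j\cup\{j\})$, so that $d_i-d_j=|W|-|U|$.*

*(1) The set $U$ is nonempty, and $j$ subscribes to all its members. Each member of $U$ produces at least as much as each member of $W$.*

*(2) We have*

$$0<Y_j-Y_i\le y(U)-y(W)\le S_j-S_i\le\min_{u\in U}y_u.\tag{6}$$

*(3) Every high producer has a non-friend in $H$.*

*Proof*: See Appendix A. ■

Statement (3) is [1, Proposition 3(5)]. To construct equilibria, we use the following criterion.

**Lemma 4.** *Consider a profile in which no two users subscribe to each other and $y_i=\phi(Y_i)$ for all $i$. It is an equilibrium if*

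*(a) no user subscribes to someone who produces less than one of that user's non-friends; and*

*(b) $V(S_i+y_w)-V(S_i)\le\gamma$ whenever $w$ is a non-friend of $i$, and $V(S_j)-V(S_j-y_q)\ge\gamma$ whenever $j$ subscribes to $q$.*

*Proof*: See Appendix A. ■

### *B. Degrees in asymmetric equilibria*

Let $h_d$ solve $h_d=b(dh_d)$. The thresholds of [1, Theorem 1] for symmetric equilibria of degree $d$ are

$$\underline\gamma(d)=V((d+1)h_d)-V(dh_d),\qquad\overline\gamma(d)=V(dh_d)-V((d-1)h_d).$$

We call the countably many link costs $\underline\gamma(0),\underline\gamma(1),\dots$ *critical*.

By (5), a larger producer receives less content from his friends. Even so, he has at least as many friends, apart from one boundary case. This is a counterpart, for substitutes, of the ordering found in [9].

**Proposition 1.** *If $x_i>x_j$ in an equilibrium, then $d_i\ge d_j$, unless all of the following hold: $i$ and all his friends are high producers, $j$ is a lowest producer, $d_j=d_i+1$, and $\gamma=\underline\gamma(d_i)$.*

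*Proof*: See Appendix B. ■

**Theorem 1.** *Let $n$, $c$ and $\gamma$ be arbitrary. If an asymmetric equilibrium exists, then $\theta>2$. In every such equilibrium,*

$$d_i-d_j<\theta-2\quad\text{whenever }x_i>x_j.$$

*If $\gamma$ is not critical, then any two of its degrees differ by less than $\theta-2$.*

*Proof*: See Appendix B. ■

The argument runs as follows. An influencer receives less content than a lowest producer, so he can have more friends only if his friends produce less on average. Differences in production must in turn come from differences in consumption. But no user consumes more than one link's worth above an influencer, or else one of the two would change his links. The elasticity $\theta-1$ converts this one link into a bound on degrees that does not grow with the network.

### *C. Existence of asymmetric equilibria*

Theorem 1 is exact for each individual benefit function.

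**Theorem 2.** *Fix $v$ and $\rho$ satisfying Assumption 1, and an integer $\Delta\ge0$. The following are equivalent.*

*(1) $\theta>\Delta+2$.*

*(2) For some $n$, $c$ and $\gamma$, there is an asymmetric equilibrium in which every influencer has exactly $\Delta$ more friends than every low producer.*

*When they hold, $\gamma$ can range over an open interval. If $\Delta\ge1$, the equilibrium can be taken to be strict.*

*Proof*: See Appendix C. ■

For $\theta>2$, the largest advantage of an influencer is therefore exactly $\lceil\theta\rceil-3$. With the benefit (3) and the value $\rho=0.8$ used in [1, Figure 3], it is two friends.

**Corollary 1.** *Let $v$ be given by (3).*

*(1) An asymmetric equilibrium exists for some $n$, $c$ and $\gamma$ if and only if $\rho>1/2$.*

*(2) An equilibrium with unequal degrees exists for some $n$, $c$ and non-critical $\gamma$ if and only if $\rho>2/3$.*

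*(3) Let $\rho\le1/2$ and $0\le d\le n-2$. The interval $(\overline\gamma(d+1),\underline\gamma(d))$ is nonempty, and the game has no pure equilibrium when $\gamma$ lies in it.*

*Proof*: See Appendix C. ■

It is suggested in [1] that hierarchies are the likelier outcome because symmetric equilibria exist only for limited ranges of $\gamma$. Statement (3) shows that hierarchies need not fill the gaps between these ranges.

## IV. THE FRACTION OF INFLUENCERS

Theorem 4 of [1] bounds $n_h/n$ away from zero as $n\to\infty$ with the costs fixed. The next bound is explicit, holds for every $n$, and does not involve the costs.

**Theorem 3.** *(1) Every asymmetric equilibrium satisfies*

$$n_h>1+\frac{n}{2\theta}.$$

*(2) Fix $\rho$, $c$ and $\theta>3$. The infimum of $n_h/n$ over all $v$ with index $\theta$, all $n$ and $\gamma$, and all asymmetric equilibria equals $1/(2\theta)$.*

*Proof*: See Appendix D. ■

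The networks used for Statement (2) are dense and have four production levels. Call an asymmetric equilibrium *two-level* if no two low producers are friends. This includes the hierarchies that [1, Theorem 3] singles out for large populations. They need more influencers, by a logarithmic factor.

**Theorem 4.** *(1) Every two-level equilibrium satisfies $n_h/n\ge(4-o(1))\ln\theta/\theta$, where the term $o(1)$ depends only on $\theta$ and vanishes as $\theta\to\infty$.*

*(2) For the benefit (3) and each $\rho$ close to $1$, there are $c$ and $\gamma$ for which arbitrarily large populations have two-level equilibria with*

$$\frac{n_h}{n}=(4+o(1))\,(1-\rho)\ln\frac1{1-\rho}\qquad(\rho\to1).$$

*Proof*: See Appendix D. ■

The constant 4 is the minimum of $k^2/(k-1)$, where $k\ge2$ is the number of influencers to whom a low producer subscribes. In our extremal hierarchies, each low producer subscribes to exactly two.

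## V. CONCLUSION AND FUTURE RESEARCH

With identical users and strategic substitutes, one preference index determines whether influencers can exist and how much larger their audience can be. It also bounds how rare they can be. We have not determined the smallest fraction of influencers for $2<\theta\le3$. It would also be interesting to know whether a bound like Theorem 1 holds for expected degrees in mixed equilibria, since Corollary 1 shows that pure equilibria can fail to exist.

## APPENDIX A

*1) Proof of Lemma 2*

If Statement (1) failed, $j$ would gain by moving his subscription. In Statement (2), $j$ does not gain by dropping $q$, and $i$ does not gain by adding the non-friend. Hence

$$V(S_i+y_q)-V(S_i)\le\gamma\le V(S_j)-V(S_j-y_q).$$

Strict concavity of $V$ gives $S_j-y_q\le S_i$. ■

*2) Proof of Lemma 3*

A user $u\in U$ has $i$ as a non-friend, so he does not subscribe to $j$, by Lemma 2(1). Thus $j$ subscribes to $u$. Members of $W$ are non-friends of $j$, so they produce no more than $u$.

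The difference $y(U)-y(W)$ equals $Y_j-Y_i$ if $i$ and $j$ are friends, and $S_j-S_i$ otherwise. By (5), $0<Y_j-Y_i<S_j-S_i$. This gives the first three inequalities of (6) and shows that $U\ne\emptyset$. The last inequality is Lemma 2(2) with $q=u$.

For Statement (3), let $p\in H$. Comparing $p$ with a low producer shows that $p$ has a non-friend $w$. If $w\notin H$, compare $p$ with $w$. Then $w$ subscribes to a non-friend $u$ of $p$. Since $p$ is a non-friend of $w$, Lemma 2(1) gives $u\in H$. ■

*3) Proof of Lemma 4*

Fix a user, and list the other users who do not subscribe to him in decreasing order of production. By (a), we can put his current subscriptions first. The first $s$ users on the list are an optimal set of $s$ subscriptions. The resulting utility, with production optimized, is concave in $s$, because the partial sums are concave and $V$ is increasing and concave. By (b), his current $s$ is a local maximum, and hence a global one. His production is optimal by Lemma 1. ■

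## APPENDIX B

*1) Proof of Proposition 1*

Suppose that $d_i<d_j$, so $|U|>|W|$. Let $t=\min_{u\in U}y_u$. Lemma 3(1) gives $y(U)-y(W)\ge(|U|-|W|)t$. By (6), it follows that $d_j=d_i+1$ and $S_j=S_i+t$.

User $j$ keeps his link of value $t$, and by Lemma 3(3) a high producer declines a link of value $h$. So

$$\gamma\le V(S_i+t)-V(S_i)\le V(S_H+h)-V(S_H)\le\gamma.$$

Equality forces $S_i=S_H$ and $t=h$. Hence $i\in H$ and $S_j=S_H+h$. By (6), no user has a larger $S$, so $j$ is a lowest producer. Lemmas 2(2) and 3(3) now show that lowest producers subscribe only to members of $H$.

Suppose that $j$ has a friend $z\notin H$. Then $z$ subscribes to $j$, so $z$ is not a lowest producer and $y_z>y_j$. By Lemma 3(1), $j$ subscribes to a non-friend of $z$, who must belong to $H$. This contradicts Lemma 2(1) for the subscription of $z$ to $j$.

Thus $S_j=d_jh$, and so $S_i=d_ih$. Therefore all friends of $i$ are in $H$, $h=h_{d_i}$, and $\gamma=\underline\gamma(d_i)$. ■

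*2) Proof of Theorem 1*

Let $p\in H$, let $w$ be a lowest producer, and put $D=Y_w-Y_H>0$. By (6), $S_w\le S_H+h=Y_H$. By Lemma 1(1),

$$1-r<\ln(h/\ell)\le\eta\ln(1+D/Y_H)<\eta D/Y_H.$$

These two facts give

$$D\le\ell,\qquad(1-r)Y_H<\eta D.\tag{7}$$

Let $U$ and $W$ be the sets of Lemma 3 for the pair $(p,w)$. We have $\ell|W|\le y(W)\le y(U)-D$ and $\ell|U|\ge r\,y(U)$. Therefore

$$\ell(d_p-d_w)\le(1-r)\,y(U)-D.\tag{8}$$

Since $y(U)\le S_w\le Y_H$, (7) and (8) yield

$$\ell(d_p-d_w)<(\eta-1)D.\tag{9}$$

User $w$ subscribes to someone, so by Lemma 2(1) he has a friend in $H$. If $p$ is this friend, Proposition 1 gives $d_p\ge d_w$. Then (9) implies $\eta>1$, that is, $\theta>2$. As $D\le\ell$, (9) now gives $d_p-d_w<\theta-2$ for every choice of $p$ and $w$.

Given $x_i>x_j$, choose $p=i$ if $i\in H$, and choose $w=j$ if $j$ is a lowest producer. Otherwise choose them arbitrarily. Proposition 1 gives $d_p\ge d_i$ and $d_j\ge d_w$, so $d_i-d_j<\theta-2$.

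If $\gamma$ is not critical, then also $d_i\ge d_j$ whenever $x_i>x_j$. Two users with equal production then have degrees on the same side of the degree of a user with different production, each at distance less than $\theta-2$. This proves the last assertion. ■

## APPENDIX C

*1) Proof of Theorem 2*

Theorem 1 shows that (2) implies (1). We prove the converse.

**A two-level construction.** Take integers $k,m\ge2$ and $0\le a<k$ with $a+m-k=\Delta$. Each low producer subscribes to $k$ high producers. Each high producer has $m$ low friends and $a$ high friends, and each link within $H$ is paid for by one of its ends. Two copies of the complete bipartite graph $K_{k,m}$, together with an $a$-regular graph on the $2k$ high producers, give such a network. If $a=0$, any number of copies will do.

Let the production levels be $h$ and $rh$, where

$$r=1-\frac{t+\Delta}{m-1},\qquad 0<t<r.$$

A low producer has $S_L=kh$ and $Y_L=(k+r)h$, while $Y_H=(1+a+mr)h=(k+r-t)h$. Define

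$$G(t,Y)=\ln\phi(Y)-\ln\phi\Big(\frac{k+r}{k+r-t}\,Y\Big)+\ln r,\tag{10}$$

which does not depend on $c$.

Suppose that $G(t,Y)=0$. Put $h=Y/(k+r-t)$ and choose $c$ so that $\phi(Y)=h$. Then $y_i=\phi(Y_i)$ for all users. Condition (a) of Lemma 4 holds because all subscriptions go to $H$. Since $0<t<r$, we have $S_L-h<S_H<S_L$. So condition (b) holds on the nonempty interval

$$V(S_H+h)-V(S_H)<\gamma<V(S_L)-V(S_L-h).$$

Thus every zero of $G$ with $0<t<r$ gives an equilibrium. For a single copy of $K_{k,m}$ with $a=0$, all comparisons in the proof of Lemma 4 are strict, and so is the equilibrium.

**Case 1: $\Delta\ge1$.** Take $a=0$ and $m=k+\Delta$. Choose $Y$ with $\mathcal E(Y)>\Delta+1$, and then $t_1\in(0,1)$ with $\mathcal E(Y)t_1>t_1+\Delta$. As $k\to\infty$,

$$kG(t_1,Y)\to\mathcal E(Y)t_1-(t_1+\Delta)>0,$$

whereas $G(0,Y)=\ln r<0$. For large $k$ there is a zero $t\in(0,t_1)$, and $r>t_1$.

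**Case 2: $\Delta=0$ and $\mathcal E$ is not constant.** As $\mathcal E$ is continuous with supremum $\eta>1$, there are a rational $\lambda>1$ and points $Y',Y''$ with $\mathcal E(Y')<\lambda<\mathcal E(Y'')$. Take $k=\lambda m$, $a=k-m$ and $t=1/2$. As $m\to\infty$, we have $kG(1/2,Y)\to(\mathcal E(Y)-\lambda)/2$. For large $m$ there is a zero between $Y'$ and $Y''$, and $r>1/2$.

**Case 3: $\Delta=0$ and $\mathcal E\equiv\eta>1$.** Now $\phi$ is proportional to $Y^{-\eta}$, so varying $Y$ has no effect on (10). We use three production levels instead.

Take a large integer $L$ and positive integers $\alpha,\beta$, with $\alpha$ even. The table gives three classes and the number of friends that each member has in each class.

| Class | Size | In $H$ | In $P$ | In $B$ | $y_i$ |
|---|---|---|---|---|---|
| $H$ | $(L-1)\alpha$ | $L\alpha-(3L-4)\beta$ | $(L-2)\beta$ | $2(L-1)\beta$ | $1$ |
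| $P$ | $(L-1)\beta$ | $(L-2)\alpha$ | $0$ | $2\alpha$ | $1-\zeta_1$ |
| $B$ | $2(L-1)\beta$ | $(L-1)\alpha$ | $\alpha$ | $0$ | $1-\zeta$ |

All degrees equal $d=L\alpha$. The edge counts between classes agree and $|H|$ is even, so the graph exists when $L$ is large and $\beta/\alpha$ is close to $1/(3\eta)$. A link between classes is paid for by the class lower in the table, and a link within $H$ by either end. Each member of $B$ is a friend of all of $H$. Hence condition (a) holds if $0<\zeta_1<\zeta$.

*Production.* With $\omega=1/\alpha$,

$$\begin{aligned}Y_H/\alpha&=L+\omega-(\beta/\alpha)\big((L-2)\zeta_1+2(L-1)\zeta\big),\\ Y_P/\alpha&=L+\omega(1-\zeta_1)-2\zeta,\\ Y_B/\alpha&=L+\omega(1-\zeta)-\zeta_1.\end{aligned}$$

We need $Y_H^\eta=(1-\zeta_1)Y_P^\eta=(1-\zeta)Y_B^\eta$, after which we choose $c$ so that $\phi(Y_H)=1$.

By the implicit function theorem, the second equality defines $\zeta_1$ as an analytic function of $(\zeta,\omega)$ near $(0,0)$. It vanishes when $\zeta=0$, and $\zeta_1/\zeta$ equals $(L-2\eta)/(L-\eta)\in(0,1)$ at the origin. The remaining equation is

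$$\frac\beta\alpha=\Xi(\zeta,\omega)\triangleq\frac{L+\omega-(1-\zeta)^{1/\eta}\big(L+\omega(1-\zeta)-\zeta_1\big)}{(L-2)\zeta_1+2(L-1)\zeta}.\tag{11}$$

After cancelling the factor $L\zeta$, we see that $\Xi$ is analytic in $(\zeta,\omega,1/L)$ near the origin. At $1/L=0$ it equals $(1-(1-\zeta)^{1/\eta})/(3\zeta)$. Write $\Xi_\zeta$ and $\Xi_\omega$ for its derivatives at $\zeta=\omega=0$. Then $\Xi_\zeta\to(\eta-1)/(6\eta^2)>0$ as $L\to\infty$. Moreover,

$$\xi_L\triangleq\Xi(0,0)=\frac{L^2-2\eta^2}{\eta\,(3L^2-4(1+\eta)L+6\eta)}\longrightarrow\frac1{3\eta}.$$

*Choice of the integers.* Put $\sigma=\eta(1-\rho)/\rho$ and $\epsilon=\sigma/(2+2\sigma)$. The interval $J=(\Xi_\omega,\ \Xi_\omega+\epsilon\,\Xi_\zeta/L)$ has length of order $1/L$.

If $\eta$ is rational, $L^2-2\eta^2$ is irreducible in $\mathbb Q[L]$ and does not divide the denominator of $\xi_L$. By Bézout's identity, the values of the two polynomials, scaled to have integer coefficients, have a bounded greatest common divisor. So the reduced denominator of $\xi_L$ is of order $L^2$.

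If $\eta$ is irrational, then $\xi_L$ is irrational for all large $L$. Indeed, a rational function with rational values at infinitely many integers belongs to $\mathbb Q(L)$, and so cannot have the irrational limit $1/(3\eta)$.

In both cases we can fix a large $L$ such that $\beta-\xi_L\alpha$ lies in the middle third of $J$ for infinitely many pairs $(\alpha,\beta)$ with $\alpha$ even. Uniformly for $s\in[0,\epsilon]$,

$$\alpha\,\Xi(s/d,1/\alpha)=\xi_L\alpha+\Xi_\omega+s\,\Xi_\zeta/L+O(1/\alpha).$$

For large such pairs, the intermediate value theorem gives a solution of (11) with $0<\zeta<\epsilon/d$.

*Links.* All users satisfy $d-\epsilon\le S_i\le d$ and $1-\epsilon/d\le y_i\le1$. For $|\tau|\le1$, Lemma 1 gives $b(d+\tau)=1+O(1/d)$. Since $F'$ is proportional to $Y^{-\sigma}$,

$$V'(d+\tau)/V'(d)=1-\sigma\tau/d+O(d^{-2}).$$

We integrate this estimate and measure utility in units of $V'(d)$. A new link gains at most $1-\sigma(\frac12-\epsilon)/d+O(d^{-2})$. Dropping a link loses at least $1+(\frac\sigma2-\epsilon)/d+O(d^{-2})$. Because $\epsilon(1+\sigma)<\sigma$, the loss exceeds the gain for large $d$. So condition (b) holds on an open interval of $\gamma$. ■

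*2) Proof of Corollary 1*

Statements (1) and (2) follow from Theorems 1 and 2 with $\theta=1/(1-\rho)$.

For Statement (3), the function $SV'(S)=S/(\rho(1+S+b(S)))$ is strictly increasing. Hence $V((d+1)h)-V(dh)$ is strictly increasing in $h$. As $h_{d+1}<h_d$ and $V$ is strictly concave, we obtain the ordering stated in [1, Theorem 2]:

$$\underline\gamma(0)>\overline\gamma(1)>\underline\gamma(1)>\overline\gamma(2)>\cdots.$$

A symmetric equilibrium of degree $d'\le d$ requires $\gamma\ge\underline\gamma(d')\ge\underline\gamma(d)$. One of degree $d'>d$ requires $\gamma\le\overline\gamma(d')\le\overline\gamma(d+1)$. Asymmetric equilibria are excluded by Theorem 1. ■

## APPENDIX D

*1) Proof of Theorem 3*

(1) Write $a=n_h$, which is at least 2 by Lemma 3(3). Let $B$ be the set of low producers who are friends with all of $H$, and let $P$ be the set of the other low producers. By Lemma 2(1), members of $P$ subscribe only to $H$, so no two of them are friends.

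We first find $p\in H$ who has a low friend and satisfies

$$y(P\setminus N_p)\le(a-2)h.\tag{12}$$

If $P=\emptyset$, any $p$ works. Otherwise, let $k_w$ be the number of high friends of $w\in P$, which is positive by Lemma 3(1). For all $p\in H$ and $w\in P$,

$$h+y(N_p\cap P)+y(B)\le Y_p<Y_w\le y_w+k_wh+y(B).$$

Taking $p$ to be a friend of $w$ shows that $k\triangleq\min_wk_w\ge2$. Now choose $p$ to maximize $z=y(N_p\cap P)$. The same display gives $0<z<kh$. Double counting gives $k\,y(P)\le\sum_{w\in P}k_wy_w\le az$. Since $k<a$, we get $y(P\setminus N_p)\le(a/k-1)z<(a-k)h$, which proves (12).

The set $M$ of non-friends of $p$ lies in $H\cup P$. Hence

$$y(M)\le(2a-3)h,\qquad|M|\le a-1+(a-2)/r.$$

Compare $p$ with a lowest producer $w$. Proposition 1 gives $d_p\ge d_w$. As $U\subseteq M$, (8) yields $D\le(1-r)(2a-3)h$. With $K=Y_H/h\ge1$, the inequalities (7) now imply

$$K<\eta(2a-3),\qquad1/r<1+\eta/K.$$

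Since $d_p+1\le K/r$,

$$n=d_p+1+|M|<\eta+2a-3+\Big(K+\frac{(a-2)\eta}{K}\Big).$$

The expression in parentheses is convex in $K$, and it is at most $\eta(2a-3)+1$ at both ends of $[1,\eta(2a-3)]$. Thus $n<(\eta+1)(2a-2)=2\theta(n_h-1)$.

(2) Fix $\theta_1\in(3,\theta)$. Take a large integer $m$ and put $q=m(m+1)/2$. Form four classes $H,P,B_1,B_2$, of sizes $q+m+1$, $q$, $2q$ and $\lceil2q(\theta_1-2)\rceil$. Users in different classes are friends, with two exceptions.

- Between $H$ and $P$, each member of $H$ has only $m$ friends and each member of $P$ has only $m+2$. This is possible because $(q+m+1)m=q(m+2)$.
- Each member of $P$ has two non-friends in $B_1$, and each member of $B_1$ has one in $P$.

There are no links within $H$, $P$ or $B_1$. Within $B_2$ we use the complement of a $2q$-regular graph. Every user then has exactly $2q$ non-friends, and hence degree $d=n-1-2q$. As $m\to\infty$,

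$$|H|/n\to1/(2\theta_1),\qquad(d+1)/(2q-4)\to\theta_1-1<\eta.$$

Fix $m$ so large that the last ratio is below $\eta$.

A link between classes is paid for by the later class, and a link within $B_2$ by either end. Set $y_i=1-\epsilon\zeta_i$, where $\zeta_i$ equals $0,\ 1/q,\ 1,\ 2$ on the four classes. Condition (a) of Lemma 4 holds.

We have $Y_i=y(N)-2q+\epsilon\omega_i$, where $\omega_i$ is the sum of $\zeta$ over the non-friends of $i$. Its four values are

$$1-m/q,\qquad3-1/q,\qquad2q-1+1/q,\qquad4q.$$

Between consecutive classes, $\omega$ increases by at least $2q-4$ times the increase in $\zeta$. As $\epsilon\to0$, $Y_i\to d+1$. So for small $\epsilon$, the three segments joining the points $(\ln Y_i,\ln y_i)$ have slopes in $(-\eta,0)$.

We can therefore pass a continuously differentiable function $\phi_\epsilon$ through the points $(Y_i,y_i)$, with elasticity $\mathcal E\in(0,\eta]$ everywhere and $\mathcal E=\eta$ outside $[\min Y_i,\max Y_i]$. Equation (4) then defines a benefit function that satisfies Assumption 1 with index $\theta$.

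As $\epsilon\to0$, $\phi_\epsilon$ converges locally uniformly to $\phi_0(Y)=((d+1)/Y)^\eta$. The functions $b$ and $V'=C'\circ b$ converge accordingly. All gains in condition (b) thus tend to $V_0(d+1)-V_0(d)$, and all losses tend to the strictly larger number $V_0(d)-V_0(d-1)$. For $\gamma$ between these limits and $\epsilon$ small, the profile is an equilibrium. Letting $m\to\infty$ and then $\theta_1\to\theta$ proves the claim. ■

*2) Proof of Theorem 4*

(1) For a low producer $w$, $S_w$ is an integer multiple of $h$, and (6) places it in $(S_H,S_H+h]$. So all low producers have the same degree $k$ and the same production $rh$. Moreover,

$$kh\le Y_H<Y_w=(k+r)h.$$

Put $R=1/r$. By this display, a high producer has fewer than $1+(k-1)R$ low friends. Some high producer has one, so $k\ge2$. Counting the links between the two levels gives

$$n/n_h<2+(1-1/k)R.$$

By Lemma 1(1), $\ln R\le\eta\ln(1+r/k)$, so $kR\ln R<\theta$. Either $R\le\theta/\ln^2\theta$, or $R<\theta/(k(\ln\theta-2\ln\ln\theta))$. As $(k-1)/k^2\le1/4$,

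$$\frac n{n_h}<2+\max\Big\{\frac\theta{\ln^2\theta},\ \frac\theta{4(\ln\theta-2\ln\ln\theta)}\Big\}.$$

This proves Statement (1).

(2) For the benefit (3), $\phi$ is proportional to $(1+Y)^{-\eta}$. Let $m$ be the largest integer with $(2m+1)\ln m<\eta$. Then $m\sim\theta/(2\ln\theta)$, and $m\ge3$ for $\rho$ close to 1.

Use the two-level construction of Appendix C with $k=2$ and $a=0$, so that $r=(1-t)/(m-1)$. We have $G(0,Y)<0$, while

$$\lim_{Y\to\infty}G(1/m,Y)=\eta\ln\Big(1+\frac1{2m}\Big)-\ln m>\frac\eta{2m+1}-\ln m>0.$$

For large $Y$ there is a zero with $0<t<1/m<r$. Any number of disjoint copies of $K_{2,m}$ is then an equilibrium for the same $c$ and $\gamma$. Its fraction of influencers is $2/(m+2)\sim4\ln\theta/\theta$. ■
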